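# Compressed Sensing in an Unknown Rational Basis: Polynomial-Time Reconstruction from 2k High-Precision Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decoders derived from error-correcting codes recover a k-sparse real signal from O(k) linear measurements, but they need a sensor that is matched to the basis of sparsity. We remove this requirement for all bases with rational entries, or with entries in a real number field known to the decoder. One explicit matrix with 2k rows allows every signal that is k-sparse in any such basis to be reconstructed in time polynomial in the dimension and the bit length of the basis. The coefficients are arbitrary real numbers, only one signal is observed, and neither the sensor nor the decoder knows the basis. The count 2k is optimal even when the basis is known. The result also covers redundant dictionaries and, with 2k+2 rows, unknown ReLU networks with k inputs and rational weights. For a fixed signal and a random matrix, k+1 rows suffice. These are high-precision results: reconstruction from noisy data loses polynomially many bits of accuracy, and we show that a loss of this kind is unavoidable.**

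## I. Introduction

Compressed sensing (CS) seeks to reconstruct a signal $x\in\mathbb R^n$, which is $k$-sparse in some basis, from $m\ll n$ linear measurements. Dense random matrices with $\ell_1$ decoding are *universal*: the sensor need not know the basis, although the decoder must [4]. Uniform reconstruction by this method takes on the order of $k\log(n/k)$ measurements [8]. Methods based on codes need only $O(k)$. Reed–Solomon decoding uses $2k$ [24], and Zhang and Pfister [25], [26] obtained a constant oversampling ratio in linear time, for almost all signals, by verification decoding [17] of low-density parity-check (LDPC) codes.

Zhang and Pfister also identified the price of the coding approach [25, Sec. III-B]. It works in the standard basis, and the matrix can be adapted to another basis only if the sensor knows that basis in advance. This raises the question of whether universality, a constant oversampling ratio and efficient decoding can be had together.

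In this paper, we show that they can for all rational bases, and that the decoder does not need the basis either. The $2k$ numbers

$$y_i=\sum_{j=1}^n j^{\,i-1}e^{j/n}x_j,\qquad i=1,\dots,2k, \tag{1}$$

determine every real linear combination $x$ of $k$ unknown rational vectors. Moreover, $x$ can be computed from them in time polynomial in $n$ and the bit length of those vectors. No incoherence, randomness or genericity is assumed. More generally, multiplying column $j$ by $e^{j/n}$ gives this property to any integer matrix with a suitable uniform decoder in the standard basis (Theorem 1). For a fixed signal, a random exponential window reduces the count to $k+1$ (Theorem 2). It also lets regular LDPC matrices of column degree at least three work up to their erasure threshold in an unknown rational basis (Corollary 3).

Several lines of earlier work treat unknown or complicated signal models. Blind CS [12] assumes that the basis belongs to a known list, is sparse in a known dictionary, or is structured and shared by many signals. Universal CS [14], [15] needs no model, but its decoders minimize Kolmogorov complexity or empirical entropy and have no polynomial-time guarantee. For generative networks [3], efficient decoders know the network and need conditions such as random weights [5]. Lattice methods recover signals whose entries are rational or lie in a known finite set [11]. We know of no earlier polynomial-time guarantee for one signal with arbitrary real coefficients in an arbitrary unknown rational basis.

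Like verification decoding, our method is meant for noiseless or very accurate measurements. It amplifies noise by a factor $2^{\mathrm{poly}}$ that does not depend on the signal. Section III-D shows that exponential amplification, and some restriction on the basis, are both necessary.

## II. Background

### A. Problem Statement

Let $F=\mathbb Q(\alpha)$, where $\alpha$ is a real algebraic integer of degree $d$, given by its minimal polynomial and an isolating interval. Put $\mathcal O=\mathbb Z[\alpha]$. The *size* of $\sum_{b<d}a_b\alpha^b\in\mathcal O$ is the largest bit length of the integers $a_b$. On a first reading, one may take $F=\mathbb Q$ and $\mathcal O=\mathbb Z$.

Let $\mathcal V(k,L)$ be the family of subspaces $V=Z\mathbb R^r$, where $r\le k$ and $Z\in\mathcal O^{n\times r}$ has independent columns and entries of size at most $L$. The signal is any vector $x$ in any $V\in\mathcal V(k,L)$.

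We assume $n\ge2$ and $k,m\le n$. For an integer $m\times n$ matrix $A$ and an indeterminate $T$, define

$$\Phi(T)=A\,\mathrm{diag}(T,T^2,\dots,T^n). \tag{2}$$

The measurement matrix is $\Phi=\Phi(t)$ for some real $t\in[1,2]$, and $y=\Phi x$. It has the same zero pattern as $A$ and does not depend on $F$ or $L$. We take $L$ large enough that it also bounds $d$, the description length of $\alpha$, and the bit length of the entries of $A$.

The decoder is given $A,k,F,L$ and access to the digits of $t$. It receives a rational $\eta>0$ and a rational vector $\tilde y$ with $\|\tilde y-y\|\le\eta$. It is not given $V$. Norms are Euclidean unless indicated. The symbol $\mathrm{poly}$ denotes a bound $(nL)^c$, where the absolute constant $c$ may change from one use to the next. *Polynomial time* means polynomial in $n$, $L$ and the bit length of the input.

### B. Connections with Coding Theory

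Call $A$ *$k$-decodable* if a polynomial-time algorithm recovers $z\in\mathbb Q^n$ from $Az$ and a set $E\subseteq\{1,\dots,n\}$ whenever

$$|E|+2\,|\mathrm{supp}(z)\setminus E|\le 2k. \tag{3}$$

This is syndrome decoding of errors and erasures. The algorithm extends to $z\in F^n$ by treating the $d$ rational coordinates separately. Taking $|E|\le 2k$ and $z$ supported on $E$ shows that every set of at most $2k$ columns of $A$ is independent.

The Reed–Solomon matrix $A_{ij}=j^{i-1}$ with $2k$ rows is $k$-decodable by linear algebra (see [7, Sec. 7.1]). So is any integer matrix for which linear programming recovers all $2k$-sparse vectors, such as the sparse binary matrices of [2].

The entries of a vector $x\in V$ span an $F$-subspace of $\mathbb R$ of dimension at most $k$. Thus $x$ has small weight in the *rank metric*, which is unchanged by a change of basis over $F$. The same invariance is used in network coding [23]. Rank-metric codes are known in characteristic zero [22], [7], [1], but their decoders need each symbol as a finite list of coordinates over $F$. A real measurement does not come in that form, and the main task below is to bridge this gap.

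### C. Arithmetic with Small Polynomials

Let $K=F(T)$. For $V=Z\mathbb R^r$, write $V_F=ZF^r$ and $V_K=ZK^r$. For a subspace $W\subseteq F^n$, write $W_K$ for its span in $K^n$.

A polynomial, vector or matrix over $\mathcal O[T]$ is *small* if its dimensions, degrees and coefficient sizes are at most $\mathrm{poly}$. The minors of a small matrix are small, and each is computable in polynomial time. One can therefore compute its rank over $K$ and a small basis of its kernel, whose entries are zeros and signed minors.

We use the following transcendence measure [19, Thm. 4]. If $Q\in\mathbb Z[T]$ is non-zero, has degree at most $D$, and the absolute values of its coefficients sum to at most $H$, where $D\geq1$ and $H\ge3$, then

$$|Q(e)|\ge\exp\left(-1.3\cdot10^5D^2(\ln H+D)\right). \tag{4}$$

*Lemma 1:* Every non-zero small $P\in\mathcal O[T]$ satisfies $|P(e^{1/n})|\ge2^{-\mathrm{poly}}$.

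*Proof:* Consider $\prod_\sigma\prod_{\zeta^n=1}\sigma(P)(\zeta T)$, where $\sigma$ runs over the $d$ complex embeddings of $F$. Its coefficients are algebraic integers fixed by every automorphism of $\overline{\mathbb Q}$, and it is invariant under $T\mapsto\zeta T$. Hence it equals $Q(T^n)$ for a non-zero $Q\in\mathbb Z[T]$.

The conjugates of $\alpha$ have modulus at most $2^L+1$. Each of the $nd$ factors therefore has absolute coefficient sum at most $2^{\mathrm{poly}}$, and modulus at most $2^{\mathrm{poly}}$ at $T=e^{1/n}$. By (4), $|Q(e)|\ge2^{-\mathrm{poly}}$. Dividing by the factors other than $P(e^{1/n})$ proves the claim. ■

*Lemma 2:* Let $M$ be a small matrix and $t\in[1,2]$. Suppose that every non-zero minor $P$ of $M$ satisfies $|P(t)|\ge\mu>0$. Then $M(t)$ has the same rank as $M$, and every real vector $v$ satisfies

$$\mathrm{dist}(v,\ker M(t))\le2^{\mathrm{poly}}\mu^{-1}\|M(t)v\|.$$

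*Proof:* No non-zero minor vanishes at $t$, so the ranks agree. Let $r$ be this rank. The product of the $r$ non-zero singular values of $M(t)$ is at least the modulus of any $r\times r$ minor, and hence at least $\mu$. Each singular value is at most $2^{\mathrm{poly}}$, so each non-zero one is at least $2^{-\mathrm{poly}}\mu$. ■

### D. Lattice Reduction and Verification

Verification decoding looks for measurements that vanish or coincide. We look instead for all short linear relations among the measurements, with coefficients in $\mathcal O[t]$.

The standard tool for finding such relations is lattice reduction [16], [13]. Given a basis of a rational lattice of rank $N$, the LLL algorithm finds in polynomial time a basis $b_1,\dots,b_N$ whose Gram–Schmidt vectors satisfy

$$\|b_i\|\le2^{(s-1)/2}\|b_s^*\|\qquad(1\le i\le s\le N). \tag{5}$$

A worst-case signal can satisfy accidental relations, which are the analogue of false verification. Our decoder makes no attempt to recognize them. It is arranged so that they do no harm.

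## III. Main Results

### A. From Real Measurements to Symbolic Syndromes

The first step replaces $\tilde y$ by an exact algebraic object. The matrix $R$ below is small regardless of $y$ and $\eta$.

*Lemma 3:* Let $t\in[1,2]$, $V\in\mathcal V(k,L)$ and $y\in\Phi V$. From $\tilde y$ and $\eta$, one can compute in polynomial time a small matrix $R$ with $m$ columns such that

$$\|R(t)y\|\le2^{\mathrm{poly}}\eta \tag{6}$$

and

$$\ker_KR\subseteq\Phi(T)V_K. \tag{7}$$

*Proof:* Identify the vectors $w\in\mathcal O[T]^m$ of degree at most $kn$ with their coordinate vectors in $\mathbb Z^N$, where $N=md(kn+1)$. The left kernel of $\Phi(T)Z$ has a basis whose entries are zeros and signed minors. Call its members the *true relations*. They have degree at most $kn$ and norm at most $H=2^{\mathrm{poly}}$, where $H$ depends only on $n$ and $L$.

Compute $Y\in\mathbb Q^N$ within distance $\eta$ of the vector with entries $\alpha^bt^a\tilde y_i$. For an integer $G=2^{\mathrm{poly}}$ depending only on $n$ and $L$,

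$$|\langle w,Y\rangle-w(t)^{\mathsf T}y|\le G\eta\|w\|\qquad\text{for all }w\in\mathbb Z^N. \tag{8}$$

Apply LLL to the lattice of vectors $\big(w,\langle w,Y\rangle/(G\eta)\big)$ with $w\in\mathbb Z^N$. Let $s$ be the largest index with $\|b_s^*\|\le2H$, or $0$ if there is none. The rows of $R$ are the $w$-parts of $b_1,\dots,b_s$.

By (5), these lattice vectors have norm at most $2^NH$, so $R$ is small. By (8), each row satisfies $|w(t)^{\mathsf T}y|\le2^{N+1}HG\eta$. This gives (6).

A true relation has $w(t)^{\mathsf T}y=0$, so by (8) its lattice vector has norm at most $\sqrt2H$. A lattice vector whose last non-zero coordinate in the reduced basis has index $i>s$ has norm at least $\|b_i^*\|>2H$. Hence every true relation is an integer combination of the rows of $R$. A vector in $\ker_KR$ is thus annihilated by the whole left kernel of $\Phi(T)Z$, which gives (7). ■

Accidental relations only make $\ker_KR$ smaller. Every vector in this kernel is still the exact syndrome of a vector in $V_K$, and we next show how to decode such syndromes.

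For a subspace $W\subseteq F^n$, let $I(W)$ be the set of positions at which some vector of $W$ has its first non-zero entry. Then $|I(W)|=\dim W$, and $I(W)$ grows with $W$. The next lemma uses the leading-term argument familiar from rank condensers [10], [7].

*Lemma 4:* If the columns of $A$ indexed by $I(W)$ are independent, then $\Phi(T)$ is injective on $W_K$.

*Proof:* Choose a basis $(z_i)_{i\in I(W)}$ of $W$ in which the first non-zero entry of $z_i$ is a $1$ in position $i$. Then $T^{-i}\Phi(T)z_i$ is a polynomial vector whose value at $T=0$ is column $i$ of $A$. These vectors are independent at $T=0$, and hence over $K$. ■

The coefficients of a symbolic syndrome turn out to be the parity checks of Roth's diagonal rank-metric code [22]. Forbes and Shpilka [7] showed how to decode that code by sparse recovery. We give the version that we need, with a count of pivots in the style of Feng and Rao [6].

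*Lemma 5:* Let $A$ be $k$-decodable and $V\in\mathcal V(k,L)$. Given a small vector $u\in\Phi(T)V_K$, one can compute in polynomial time a small basis of a subspace $W\subseteq V_F$ with $u\in\Phi(T)W_K$.

*Proof:* By Lemma 4, there is a unique $\xi\in V_K$ with $u=\Phi(T)\xi$. Put $D=kn+\deg u$. Cramer's rule gives $\xi=P/\Delta$, where the vector $P$ and the non-zero polynomial $\Delta$ are small and have degree at most $D$. Expand $\xi$ as a Laurent series,

$$\xi=\sum_{a\ge-D}\xi_aT^a,\qquad \xi_a\in V_F,$$

and set $\xi_a=0$ for $a<-D$. For $a\le D+n$, the vectors $\xi_a$ become small after multiplication by a common power of the lowest coefficient of $\Delta$.

Let $W=\mathrm{span}\{\xi_a:|a|\le D\}\subseteq V_F$. Every coefficient of $P=\Delta\xi$ lies in $W$, so $\xi\in W_K$. It remains to compute the $\xi_a$.

Let $M$ be the matrix with rows $\xi_a$ for $|a|\le D+n$. Its rank is at most $k$. By (2), the coefficient of $T^s$ in $u$ is

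$$u_s=Az_s,\qquad\text{where } z_s(j)=M[s-j,j].$$

We recover the antidiagonals $z_s$ for $s=-D+1,\dots,D+n$ in turn. At step $s$, all entries $M[a,j]$ with $a+j<s$ are known.

Call $(a,j)$ a *pivot* if row $a$ lies in the span of the earlier rows when all rows are restricted to the columns before $j$, but not when column $j$ is included. A row has one pivot if it is independent of the earlier rows, and none otherwise. There are therefore at most $k$ pivots. Whether $(a,j)$ is a pivot depends only on the entries $M[a',j']$ with $a'\le a$ and $j'\le j$. Thus the pivots with $a+j<s$ are known. Let $\rho$ be their number.

Let $E$ consist of the indices $j$ for which row $s-j$ or column $j$ contains a known pivot. Then $|E|\le2\rho$. Set $\hat z(j)=0$ for $j\in E$. For $j\notin E$, put $a=s-j$. Row $a$ has no pivot before column $j$, so we can find coefficients $\lambda_{a'}$ with

$$M[a,j']=\sum_{a'<a}\lambda_{a'}M[a',j']\qquad\text{for all }j'<j.$$

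We predict $\hat z(j)=\sum_{a'<a}\lambda_{a'}M[a',j]$, which involves only known entries.

We claim that the prediction is correct unless $(a,j)$ is a pivot. If $(a,j)$ is not a pivot, some combination $\lambda'$ of the earlier rows matches row $a$ through column $j$. If the prediction were wrong, the combination $\lambda-\lambda'$ would vanish before column $j$ but not in column $j$. Let $a''<a$ be the last row with a non-zero coefficient in such a combination, choosing the combination so that $a''$ is least. Before column $j$, row $a''$ lies in the span of its predecessors. Through column $j$ it does not, since otherwise it could be eliminated from the combination, contrary to minimality. Hence $(a'',j)$ is a known pivot, which contradicts $j\notin E$.

It follows that $z_s-\hat z$ has at most $k-\rho$ non-zero entries outside $E$, so it satisfies (3). The decoder for $A$ recovers it from $E$ and $u_s-A\hat z$. Each step solves linear systems in true entries of $M$, so all bit lengths remain polynomial. ■

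### B. Uniform Reconstruction

*Theorem 1:* Let $A$ be $k$-decodable and $t=e^{1/n}$. There are deterministic decoders, not given $V$, with the following guarantees for every $V\in\mathcal V(k,L)$ and every $x\in V$.

(a) From $\tilde y$ and $\eta$ with $\|\tilde y-\Phi x\|\le\eta$, the first computes in polynomial time a vector $\hat x$ with

$$\|\hat x-x\|\le2^{\mathrm{poly}}\eta.$$

(b) From $y=\Phi x$, the second computes $x$ exactly, using $\mathrm{poly}$ real arithmetic operations and comparisons and the constants $\alpha$ and $t$.

*Proof:* (a) The decoder takes three steps.

1. Compute $R$ by Lemma 3, and a small basis $u_1,\dots,u_q$ of $\ker_KR$.
2. Apply Lemma 5 to each $u_i$, as (7) permits. Let $V'$ be the real span of the resulting subspaces.
3. Minimize $\|\tilde y-\Phi v\|$ over $v\in V'$.

By Lemma 5, $V'\subseteq V$ and $V'$ has a small basis $Z'$. Since $t$ is transcendental, identities over $K$ can be evaluated at $T=t$, and ranks are preserved. The vectors $u_i(t)$ therefore span $\ker R(t)$ and lie in $\Phi V'$. Lemmas 1 and 2, together with (6), give

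$$\mathrm{dist}(y,\Phi V')\le\mathrm{dist}(y,\ker R(t))\le2^{\mathrm{poly}}\eta. \tag{9}$$

Hence the minimizer $x'$ in Step 3 satisfies $\|\Phi(x'-x)\|\le2^{\mathrm{poly}}\eta$.

By Lemma 4, $\Phi(T)Z$ has full column rank. Lemmas 1 and 2, and the bound $\|Z\|\le2^{\mathrm{poly}}$, then give

$$\|v\|\le2^{\mathrm{poly}}\|\Phi v\|\qquad\text{for all }v\in V. \tag{10}$$

Since $x'-x\in V$, we obtain $\|x'-x\|\le2^{\mathrm{poly}}\eta$. For the same reason, all singular values of $\Phi Z'$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Solving the normal equations to polynomially many bits therefore yields a vector $\hat x$ within $\eta$ of $x'$.

(b) We iterate on the residual, as in the decomposition of Frank and Tardos [9]. Maintain a subspace $U\subseteq V$ with a small basis, starting from $U=0$. Find the $v\in U$ that minimizes $\|y-\Phi v\|$. If the residual $y-\Phi v$ is zero, then $v=x$ by (10).

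Otherwise, scale the residual to a vector $y'$ with $\|y'\|_\infty=1$. This vector lies in $\Phi V$ and is orthogonal to $\Phi U$. Round it, using comparisons, to an accuracy $\eta=2^{-\mathrm{poly}}$ for which the right side of (9) is at most $1/2$. Steps 1 and 2 then produce $V'\subseteq V$ with

$$\mathrm{dist}(y',\Phi V')\le 1/2<\mathrm{dist}(y',\Phi U).$$

Thus $V'\not\subseteq U$, and we replace $U$ by $U+V'$. This happens at most $k$ times. The basis of $U$ is always chosen among outputs of Step 2, so its size does not grow from round to round. ■

*Corollary 1:* Let $n\ge2k$, and let $\Psi$ be any matrix over $F$ with $n$ rows and any number of columns. Every signal $x=\Psi c$ with $c$ real and $k$-sparse can be reconstructed from the $2k$ measurements (1), in the sense of Theorem 1. The decoder needs only $F$ and a bound on the bit length of the entries of $\Psi$. No matrix with fewer rows has this property, even for $\Psi=I$.

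*Proof:* Clearing denominators in the $k$ active columns increases their bit length only polynomially. Apply Theorem 1 to the Reed–Solomon matrix. If $m<2k$, some $2k$ columns of the measurement matrix are dependent, so two distinct $k$-sparse vectors have the same measurements. ■

The columns of $\Psi$ may be arbitrarily coherent, because the decoder returns $x$ rather than $c$. The case $F=\mathbb Q$ includes Haar wavelets, piecewise constant signals on an unknown partition into $k$ parts, and sparse inputs passed through an unknown filter with rational taps. The last of these is the channel with memory suggested in [25]. Taking $\alpha=2\cos(\pi/2n)$ also covers the discrete cosine basis.

*Corollary 2:* Let $G:\mathbb R^k\to\mathbb R^n$ be a ReLU network whose rational weights and biases are listed in at most $L$ bits, and let $n\ge2k+2$. Every output $x=G(z)$ can be reconstructed from $2k+2$ measurements of the form (1), in the sense of Theorem 1, by a decoder that knows only $n$, $k$ and $L$.

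*Proof:* Fixing the activation pattern at $z$ gives $x=Mz+b$. The entries of $M$ and $b$ are sums over paths of products of weights and biases. Multiplying by the product of all denominators turns them into integers of $O(L)$ bits. Hence $x$ lies in a member of $\mathcal V(k+1,O(L))$. ■

### C. Non-Uniform Reconstruction and LDPC Codes

Suppose now that the signal is fixed before the matrix is drawn, which is called uniform-in-probability reconstruction in [26]. Then no decoder for $A$ is needed. As in the method of Metzner and Kapturowski [18] for vector symbols, the relations among the syndrome entries identify the subspace directly.

*Theorem 2:* Fix $V\in\mathcal V(k,L)$, $x\in V$ and $0<\gamma<1$. Suppose that, for every $i$, the columns of $A$ indexed by $I(V_F)\cup\{i\}$ are independent. Draw $t$ uniformly from $[1,1+1/n]$. There is a decoder, not given $V$, such that with probability at least $1-\gamma$,

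$$\|\hat x-x\|\le(2/\gamma)^{\mathrm{poly}}\,\eta$$

for all $\eta$ and $\tilde y$ with $\|\tilde y-\Phi x\|\le\eta$. Its running time is polynomial in $n$, $L$, $\log(1/\gamma)$ and the input length. In particular, for $k<n$, the matrix $A_{ij}=j^{i-1}$ with $k+1$ rows suffices.

*Proof:* Compute $R$ by Lemma 3. Let $B$ be the small matrix over $\mathcal O$ obtained by stacking the coefficients of the powers of $T$ in $R\Phi(T)$. Let $V'$ be the real kernel of $B$, and finish with Step 3 of Theorem 1.

We first show that $V'\subseteq V$. If $v\in F^n$ and $Bv=0$, then $R\Phi(T)v=0$, so $\Phi(T)v\in\Phi(T)V_K$ by (7). The space $W=V_F+Fv$ has $I(W)\subseteq I(V_F)\cup\{i\}$ for some $i$. By Lemma 4, $\Phi(T)$ is injective on $W_K$, and hence $v\in V_K\cap F^n=V_F$. Such vectors $v$ span $V'$.

Next, let $P$ be a non-zero real polynomial of degree at most $D$, and write $\|P\|_\infty$ for the largest modulus of a coefficient. Let $0<\beta\le1$. Except with probability $2\beta Dn$, the point $t$ is at distance at least $\beta$ from every root $\omega$ of $P$. In that case $1+|\omega|\le3+|t-\omega|\le(4/\beta)|t-\omega|$. Since $\|P\|_\infty$ is at most the modulus of the leading coefficient times $\prod_\omega(1+|\omega|)$, it follows that

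$$|P(t)|\ge(\beta/4)^D\|P\|_\infty. \tag{11}$$

Apply this to the non-zero polynomials among the following:

- $w^{\mathsf T}\Phi(T)x$, for every $w\in\mathbb Z^N$ of norm at most $2^NH$;
- the minors of $\Phi(T)Z$, and of $\Phi(T)Z'$ for every matrix $Z'$ over $\mathcal O$ within the size bound for the computed basis of $V'$.

This family has at most $2^{\mathrm{poly}}$ members and does not depend on $t$, $\eta$ or $\tilde y$. With $\beta=\gamma2^{-\mathrm{poly}}$, inequality (11) holds for all of them with probability at least $1-\gamma$.

On this event, (6) and (11) give $\|Bx\|\le(2/\gamma)^{\mathrm{poly}}\eta$. Non-zero small elements of $\mathcal O$ have modulus at least $2^{-\mathrm{poly}}$, by Lemma 1 for constant polynomials. Lemma 2 applied to $B$ therefore gives $\mathrm{dist}(x,V')\le(2/\gamma)^{\mathrm{poly}}\eta$. The listed non-zero minors have modulus at least $(\gamma/2)^{\mathrm{poly}}$ at $t$. Thus the bound on $\mathrm{dist}(y,\Phi V')$ in (9), inequality (10), and the conditioning of $\Phi Z'$ all hold with $(2/\gamma)^{\mathrm{poly}}$ in place of $2^{\mathrm{poly}}$. The proof ends as for Theorem 1(a). ■

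*Corollary 3:* Fix $3\le d_v<d_c$, and let $\delta$ be below the iterative erasure-decoding threshold of the $(d_v,d_c)$-regular LDPC ensemble. For each $n$, fix $V\in\mathcal V(\lfloor\delta n\rfloor,L)$, and then let $A$ be the adjacency matrix of a random graph from the ensemble. With probability tending to one as $n\to\infty$, $A$ satisfies the hypothesis of Theorem 2.

*Proof:* We use two standard facts, each of which holds with probability tending to one. First, for $d_v\ge3$ there is a $\theta>0$ such that the graph has no non-empty stopping set of size at most $\theta n$ [20]. Second, for independent erasures at a rate below the threshold, a constant number of decoding rounds leaves at most $\theta n/2$ erasures [21].

The ensemble is invariant under relabeling of the variable nodes, and erasure decoding is monotone. The second fact therefore applies to the erasure set $I=I(V_F)$, which has size at most $\delta n$. One further erasure $i$ changes the outcome of a constant number of rounds at only $O(1)$ nodes. For all $i$ at once, every stopping set in $I\cup\{i\}$ thus has size at most $\theta n$, and so is empty. The support of a kernel vector of $A$ is a stopping set, so the corresponding columns are independent. ■

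For the $(3,6)$ ensemble, this gives a sparsity threshold of about $0.429$ in an unknown rational basis. The threshold of the first verification decoder (LM1) in the standard basis is $0.169$ [25]. For $(3,d_c)$ ensembles with $d_c$ large, the erasure threshold is at least $0.818\cdot3/(d_c-1)$ [26, Thm. 1 and Cor. 4]. The oversampling ratio can therefore be kept below $1.23$ as $\delta\to0$. Decoding, however, now takes polynomial rather than linear time.

### D. Caveats

Some restriction on the basis is necessary for uniform reconstruction. Every matrix with $m<n$ has a non-zero kernel vector, which is $1$-sparse in some real basis. If the matrix has algebraic entries, this vector can be chosen algebraic. A matrix that serves all number fields must therefore contain a transcendental entry, as (1) does.

Exponential noise amplification is also necessary, even when $k=1$ and the decoder is told $V$.

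*Theorem 3:* Let $\Phi$ be any real $m\times n$ matrix with $m<n$ whose rows have $\ell_1$ norm at most $1$, and let $F=\mathbb Q$. Suppose that a decoder achieves $\|\hat x-x\|\le C\eta$ for all $V\in\mathcal V(1,L)$, all $x\in V$ and all noise of norm at most $\eta$. Then

$$C\ge\frac{2^{L(n/m-1)}}{2\sqrt m}.$$

*Proof:* Put $Q=2^L$. As $z$ ranges over $\{0,\dots,Q-1\}^n$, each entry of $\Phi z$ stays in an interval of length $Q$. Cut each interval into $h=\lceil Q^{n/m}\rceil-1\ge Q^{n/m}/2$ equal parts. Since $h^m<Q^n$, two images fall in the same box. The difference of their preimages is a non-zero integer vector $z$ with entries of size at most $L$ and $\|\Phi z\|\le2\sqrt m\,Q^{1-n/m}$. At this noise level, the observation $0$ is consistent with both $z$ and $-z$. The error is at least $1$ for one of them. ■

The exponent in Theorem 1 is a much larger polynomial than this lower bound, and we have not tried to optimize it or the running time. The number of bits lost does not depend on the accuracy sought, so it becomes a vanishing fraction of the total as the precision grows. An approximately sparse signal is covered by adding $\|\Phi\|\,\mathrm{dist}(x,V)$ to $\eta$, which is useful only when that distance is exponentially small. In particular, rounding an arbitrary real basis to a rational one does not give a useful guarantee.

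## IV. Conclusion

We have shown that, at high precision, the coding approach to CS need not be tied to a known basis. An exponential window turns any integer parity-check matrix that corrects errors and erasures into one that works for all rational bases at once, and for bases over any real number field known to the decoder. Lattice reduction converts the real measurements into symbolic syndromes, and rank-metric decoding extracts from them a subspace that explains the signal. The result is uniform polynomial-time reconstruction from $2k$ measurements, the same number that is needed when the basis is known and computation is unlimited. It remains open whether this can be done in nearly linear time, or when the number field is also unknown.
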